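# Exactness in Many Objectives: Polynomial-Time Thresholds for Partially Exact Sets and Feasible 0-1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every finite instance with $p$ objectives has a set of $O(p\log p)$ solutions such that each feasible solution is matched or beaten in $\lceil p/2\rceil$ objectives by some member of the set. This fact underlies the quasi-$k$-exact approximation sets of Bazgan, Herzel, Ruzika, Thielen and Vanderpooten. We study how much of it can be achieved in polynomial time when $p$ is part of the input.

Suppose that a solution consists of independent choices and that each objective is additive and depends on at most $r$ of them, with $r$ fixed. Then exactness in $\lceil p/(r+1)\rceil$ objectives can be achieved in polynomial time, and every larger constant fraction is NP-hard. For the problem of meeting given, jointly attainable bounds on the objectives, the threshold is $1/r$ instead.

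For linear objectives in unconstrained binary variables, we need no locality assumption. Given any feasible system of $p$ linear inequalities in 0-1 variables, we satisfy $(1-o(1))\,p/\log_2 p$ of them in deterministic polynomial time. Satisfying $p/(\log p)^{1-\eta}$ is NP-hard for every $\eta\in(0,1)$. For integer coefficients bounded by $W$, the best achievable fraction lies between $(1-o(1))/\log_2 W$ and, unless P = NP, $(2+o(1))/\log_2 W$. Our algorithms guarantee exactness only. They also give a factor $1+\varepsilon$ in the remaining objectives on instances whose objective values vary by at most that factor.

## 1 Introduction

The nondominated set of a multiobjective optimization problem is often exponentially large, so it is usually replaced by a small set of representatives. Papadimitriou and Yannakakis [20] proved that, for a constant number $p$ of objectives, polynomially many solutions approximate all others within a factor $1+\varepsilon$. Herzel et al. [17] showed that one prescribed objective can be kept exact, and Bökler, Chimani and Jasper [7] extended this approach to APX-hard problems.

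Bazgan et al. [4] asked how many objectives can be exact when the exact ones may depend on the solution being represented. Their answer is $\lceil p/2\rceil$. They divide the objective space into cells within which all solutions approximate each other. In each cell, they apply the theorem of Alon et al. [1] on dominating sets in majority tournaments. This second step needs only $O(p\log p)$ solutions, so it remains meaningful when $p$ is large. However, it is not algorithmic. The algorithms of [4] cover two objectives or explicitly listed feasible sets, and the authors ask for computability results beyond these cases.

In this paper, we address this question for additive objectives whose number is part of the input. In this regime, the number of cells can be exponential, so we isolate the exactness requirement. A set is *quasi-$k$-exact* if each feasible solution is matched or beaten in $k$ objectives by one of its members. Within a single cell, this is precisely the notion of [4]. We also study the auxiliary problem $\mathrm{Budget}_k$: given bounds on all objectives, meet $k$ of them exactly or report that they cannot all be met.

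We first consider feasible sets that are Cartesian products of explicitly listed sets, where each objective depends on at most $r$ factors. For every fixed $r$, we determine both thresholds. Quasi-$k$-exact sets can be computed for $k=\lceil p/(r+1)\rceil$, and $\mathrm{Budget}_k$ can be solved for $k=\lceil p/r\rceil$. Neither fraction can be increased by a constant unless P = NP. In particular, the existence bound of one half is computationally out of reach as soon as each objective is a sum of two terms.

We then turn to arbitrary linear objectives on $\{0,1\}^n$. Here $\mathrm{Budget}_k$ is a basic question about integer programming: how many inequalities of a feasible 0-1 program can be satisfied efficiently? Carathéodory's theorem gives $p/(n+1)$, and copies of a subset sum equation show that exceeding $p/2$ is NP-hard. We prove that the answer is $p/(\log p)^{1+o(1)}$ unless P = NP. For coefficients of absolute value at most $W$, we determine the achievable fraction within a factor $2+o(1)$. It has order $1/\log W$.

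Finally, computing a whole quasi-$k$-exact set on $\{0,1\}^n$ turns out to be much harder than meeting one list of bounds. It is NP-hard already for $k=p/2^{(\log p)^{1-\eta}}$. The same hardness follows for quasi-$k$-exact $(1+\varepsilon)$-approximation sets for shortest paths, spanning trees, bipartite perfect matchings and minimum $s$-$t$-cuts. It holds even on instances where small sets with $k=\lceil p/2\rceil$ exist.

The closest work on inequalities concerns maximum feasible subsystems [2, 13]. Without a feasibility assumption, the version with binary variables is at least as hard to approximate as independent set [2]. Approximation of particular threshold predicates is studied in [9]. Small sets that dominate in almost half of many rankings are studied in [8]. We are not aware of earlier logarithmic bounds for feasible 0-1 systems, or of the thresholds $1/(r+1)$ and $1/r$.

## 2 Preliminaries

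All objectives are minimized. Their number $p$ is part of the input, and the list of objectives may contain repetitions. We write $\log$ for the logarithm to base 2.

**Definition 2.1.** Let $X$ be a finite set with objectives $f_1,\dots,f_p$. A set $P\subseteq X$ is *quasi-$k$-exact* if, for every $y\in X$, some $x\in P$ satisfies $f_i(x)\le f_i(y)$ for at least $k$ indices $i$. If the objectives are positive and $x$ can be chosen so that also $f_i(x)\le(1+\varepsilon)f_i(y)$ for all $i$, then $P$ is a *quasi-$k$-exact $(1+\varepsilon)$-approximation set* [4].

An instance is *$\varepsilon$-narrow* if its objectives are positive and $\max_X f_i\le(1+\varepsilon)\min_X f_i$ for all $i$. On such instances, the two notions coincide. By [1], applied as in [4], every finite instance has a quasi-$\lceil p/2\rceil$-exact set of size $O(p\log p)$.

**Definition 2.2.** A *product instance* has feasible set $X=D_1\times\dots\times D_n$, where the finite nonempty sets $D_j$ are listed explicitly, and objectives
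$$f_i(x)=c_{i0}+\sum_{j\in J_i}c_{ij}(x_j)$$
with integer costs encoded in binary. It is *$r$-local* if $|J_i|\le r$ for all $i$. It is *binary* if $D_j=\{0,1\}$ for all $j$.

Adding constants to the objectives changes no comparison between solutions. If $B\ge1$ bounds all $|f_i|$, adding $\lceil B(1+2/\varepsilon)\rceil$ makes the instance $\varepsilon$-narrow. Hence all our hardness results hold on $\varepsilon$-narrow instances, for every fixed $\varepsilon>0$.

**Definition 2.3.** Given an instance and $b\in\mathbb Z^p$, the problem $\mathrm{Budget}_k$ is to return a solution $x$ with $f_i(x)\le b_i$ for at least $k$ indices $i$, or to report correctly that no solution satisfies all $p$ bounds.

Inspecting the members of a quasi-$k$-exact set solves $\mathrm{Budget}_k$ for every $b$. We call a search problem NP-hard if a polynomial-time algorithm for it implies P = NP.

We use two known hardness theorems. A *label cover instance* consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma$ and $\Gamma$, and maps $\pi_e:\Sigma\to\Gamma$ for $e\in E$. Labelings $x\in\Sigma^U$ and $\ell\in\Gamma^V$ satisfy the edge $e=(u,v)$ if $\pi_e(x_u)=\ell_v$.

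**Theorem 2.4** ([3, 21], see also [14]). *For every fixed $\delta>0$, there is a polynomial-time reduction from 3SAT to label cover with alphabets of constant size and with all vertices of $V$ of the same constant degree. For satisfiable formulas, all edges can be satisfied. For unsatisfiable formulas, at most a fraction $\delta$ can be satisfied.*

**Theorem 2.5** ([10], see [11, Theorem 1.5]). *For every fixed $\eta\in(0,1)$, there are a constant $q$ and a polynomial-time reduction that maps a 3SAT formula of size $N$ to a list of constraints. Each constraint involves at most $q$ variables over an alphabet $\Gamma$ of size at most polynomial in $N$. For satisfiable formulas, all constraints can be satisfied. For unsatisfiable formulas, at most a fraction $2^{-(\log N)^{1-\eta}}$ can be satisfied.*

The sliding scale conjecture [5] implies the statement of Theorem 2.5 for $\eta=0$. We use this conjecture only in part 3) of Theorem 4.7.

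## 3 Thresholds for Local Objectives

### 3.1 Algorithms

Both algorithms rest on a comparison between a sum of dependent terms and its independent version. The proof averages over cyclic shifts, in the spirit of Katona's cycle method [18].

**Lemma 3.1.** *Let $Y$ be a random element of $D_1\times\dots\times D_r$. Let $Z$ be independent of $Y$, with independent coordinates and with $Z_j$ distributed as $Y_j$ for every $j$. Let $f(x)=c_0+\sum_{j=1}^r c_j(x_j)$.*

1) *We have $\Pr[f(Z)\le f(Y)]\ge 1/(r+1)$.*
2) *If $f(Y)\le b$ with probability one, then $\Pr[f(Z)\le b]\ge1/r$.*

*Proof.* 1) Take independent copies $Y^0,\dots,Y^r$ of $Y$. Define $Z^t_j=Y_j^{t+j}$ for $j=1,\dots,r$, with upper indices taken modulo $r+1$. The indices $t,t+1,\dots,t+r$ are distinct, so each pair $(Z^t,Y^t)$ is distributed as $(Z,Y)$. In each coordinate, we have only permuted the $r+1$ values. Therefore
$$\sum_{t=0}^r f(Z^t)=\sum_{t=0}^r f(Y^t).$$
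At least one of the $r+1$ events $f(Z^t)\le f(Y^t)$ thus always occurs, and these events have equal probability.

2) Use $r$ copies and take upper indices modulo $r$. Each $Z^t$ is distributed as $Z$, and $\sum_t f(Z^t)=\sum_t f(Y^t)\le rb$. So at least one of the $r$ events $f(Z^t)\le b$ occurs. ∎

**Theorem 3.2.** *Fix $r\ge1$. For $r$-local product instances, the following can be done in deterministic polynomial time:*

1) *computing a quasi-$k$-exact set for $k=\lceil p/(r+1)\rceil$;*
2) *solving $\mathrm{Budget}_k$ for $k=\lceil p/r\rceil$.*

*Proof.* Regard $f_i$ as a function on $X_i=\prod_{j\in J_i}D_j$. Let $\mathcal P$ be the polytope of all pairs $(m,\nu)$ such that:

- each $m_j$ is a probability distribution on $D_j$;
- each $\nu_i$ is a probability distribution on $X_i$;
- for $j\in J_i$, the $j$-th marginal of $\nu_i$ is $m_j$.

Since $r$ is fixed, $\mathcal P$ has a description of polynomial size. Every $y\in X$ gives a point $(m^y,\nu^y)\in\mathcal P$ consisting of point masses.

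1) For $x\in X$, put
$$g(x,\nu)=\sum_{i=1}^p\nu_i\bigl(\{w\in X_i: f_i(x)\le f_i(w)\}\bigr).$$
This function is linear in $\nu$, with coefficients in $\{0,1\}$. The value $g(x,\nu^y)$ is the number of objectives with $f_i(x)\le f_i(y)$.

Given a rational point $(m,\nu)\in\mathcal P$, draw $Z$ from the product of the distributions $m_j$. Lemma 3.1 gives
$$\mathbb E\,g(Z,\nu)\ge\frac p{r+1}>k-1 .$$
Each summand of $g$ depends on at most $r$ coordinates of $Z$, so conditional expectations can be computed in polynomial time. Fixing the coordinates one at a time, we find $x\in X$ with $g(x,\nu)>k-1$.

This shows that the polytope
$$\mathcal Q=\{(m,\nu)\in\mathcal P: g(x,\nu)\le k-1\text{ for all }x\in X\}$$
is empty, and it provides a polynomial-time separation oracle for $\mathcal Q$. Every defining inequality has polynomial encoding length. The ellipsoid method [16, Chapter 6] therefore reports emptiness after polynomially many oracle calls.

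Let $P$ be the set of solutions returned during these calls. Let $\mathcal Q'$ be defined like $\mathcal Q$, but with $x$ ranging over $P$ only. The same run is a valid run for $\mathcal Q'$, so $\mathcal Q'$ is empty too. For each $y\in X$, the point $(m^y,\nu^y)$ thus violates the inequality of some $x\in P$. Since $g(x,\nu^y)$ is an integer, it is at least $k$.

2) Add to $\mathcal P$ the equations $\nu_i(w)=0$ for all $i$ and $w$ with $f_i(w)>b_i$. If the resulting polytope is empty, no solution satisfies all bounds. Otherwise, choose a point $(m,\nu)$ in it. By Lemma 3.1, a sample from the product of the $m_j$ satisfies at least $p/r$ bounds in expectation. Conditional expectations give a solution that satisfies at least $\lceil p/r\rceil$. ∎

On $\varepsilon$-narrow instances, part 1) returns a quasi-$k$-exact $(1+\varepsilon)$-approximation set. An explicitly listed feasible set is the case $n=r=1$, in which we recover $k=\lceil p/2\rceil$.

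### 3.2 Optimality

To show that both fractions are optimal, we use objectives whose value is governed by the largest of $r$ labels. The analysis uses the agreement form of label cover soundness, as in [14].

**Theorem 3.3.** *Fix $\gamma>0$. The following problems are NP-hard for $r$-local product instances:*

1) *for every fixed $r\ge1$, computing a quasi-$k$-exact set with $k\ge(\frac1{r+1}+\gamma)p$;*
2) *for every fixed $r\ge2$, solving $\mathrm{Budget}_k$ with $k\ge(\frac1r+\gamma)p$.*

*Proof.* Apply Theorem 2.4 with $\delta<\gamma/\binom{r+1}2$, and let $X=\Sigma^U$. For $x\in X$, define
$$\operatorname{val}(x)=\mathbb E_{v\in V}\ \max_{a\in\Gamma}\ \Pr_{e=(u,v)}[\pi_e(x_u)=a],$$
where $v$ and the edge $e$ at $v$ are uniformly random. This is the largest fraction of edges that can be satisfied using $x$. It can be computed in polynomial time, and it is at most $\delta$ if the formula is unsatisfiable.

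Consider all tuples $(v,e_1,\dots,e_r)$ in which $e_j=(u_j,v)$ are edges at $v$, with repetitions allowed. Write $a_j=\pi_{e_j}(x_{u_j})$. In a uniformly random tuple, the edges are independent given $v$. Thus, for $j\ne j'$ and every labeling $\ell\in\Gamma^V$,
$$\Pr[a_j=a_{j'}]\le\operatorname{val}(x),\qquad \Pr[a_j=\ell_v]\le\operatorname{val}(x).\tag{1}$$

1) For every tuple and every bijection $\varphi:\Gamma\to\{1,\dots,|\Gamma|\}$, introduce the objective
$$f(x)=\sum_{j=1}^r(r+1)^{\varphi(a_j)}.$$
The resulting instance is $r$-local and has polynomial size.

Suppose that the formula is satisfiable, and let $(y,\ell)$ satisfy all edges. Then $f(y)=r(r+1)^{\varphi(\ell_v)}$. Hence $f(x)\le f(y)$ requires $\varphi(a_j)\le\varphi(\ell_v)$ for all $j$. If $\ell_v,a_1,\dots,a_r$ are distinct, this holds for exactly a fraction $1/(r+1)$ of the bijections. By (1), the fraction of objectives with $f(x)\le f(y)$ is at most
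$$\frac1{r+1}+\binom{r+1}2\operatorname{val}(x).$$
A quasi-$k$-exact set must therefore contain some $x$ with $\operatorname{val}(x)>\delta$. No such $x$ exists for an unsatisfiable formula. Evaluating $\operatorname{val}$ on the members of the set thus decides satisfiability.

2) Identify $\Gamma$ with $\{1,\dots,|\Gamma|\}$. For every tuple and every $t\in\{1,\dots,r\}$, introduce the objective
$$f(x)=\sum_{j=1}^r(r+1)^{a_j}-r(r+1)^{a_t}$$
with bound $0$. If the formula is satisfiable, the labeling $y$ meets all bounds.

For arbitrary $x$, meeting the bound requires $a_t=\max_j a_j$. If the labels $a_j$ are distinct, this holds for only one $t$. By (1), for an unsatisfiable formula, every $x$ meets at most a fraction $1/r+\binom r2\delta<1/r+\gamma$ of the bounds. So $\mathrm{Budget}_k$ returns a solution if and only if the formula is satisfiable. ∎

For $k=\lceil p/r\rceil$, the problem $\mathrm{Budget}_k$ is thus easy while computing quasi-$k$-exact sets is NP-hard. Unless P = NP, this natural auxiliary problem does not characterize the computability of such sets when $p$ is part of the input.

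## 4 Satisfying Inequalities of a Feasible 0-1 Program

For a binary instance, the bounds form a system $Ax\le b$ with $A\in\mathbb Z^{p\times n}$, $b\in\mathbb Z^p$ and $x\in\{0,1\}^n$. We denote the rows of $A$ by $a_i$, and we let $W\ge1$ bound the absolute values of its entries. Rows may have any number of nonzero entries.

### 4.1 A Logarithmic Guarantee

The algorithm writes a solution of the linear relaxation in binary and treats each digit position as a 0-1 vector. An inequality violated by all these vectors is satisfied by the fractional remainder. To round the remainder, we use the following application of the fourth moment method [6]. Feige [15] proved a related small-deviation inequality.

**Lemma 4.1.** *Let $Z\in\{0,1\}^n$ have 4-wise independent coordinates and mean $\rho$. Let $a\ne0$ and $w=\max_j|a_j|$. Suppose that one of the following conditions holds:*

- *(a) $a\cdot\rho\le b-w$;*
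- *(b) $a\cdot\rho\le b$, and $\rho_j\in[\frac14,\frac34]$ for some $j$ with $|a_j|=w$.*

*Then $\Pr[a\cdot Z\le b]\ge1/34$.*

*Proof.* Put $S=a\cdot(Z-\rho)$ and $\lambda^2=\mathbb ES^2$. Condition (b) implies $\lambda^2\ge3w^2/16$. So if $\lambda^2<3w^2/16$, condition (a) holds, and Chebyshev's inequality gives $\Pr[S\le w]\ge13/16$.

Now let $\lambda^2\ge3w^2/16$. The summands of $S$ have mean zero and absolute value at most $w$. By 4-wise independence,
$$\mathbb ES^4\le w^2\lambda^2+3\lambda^4\le\tfrac{25}3\lambda^4.$$
Hölder's inequality gives $(\mathbb E|S|)^2\ge\lambda^6/\mathbb ES^4\ge3\lambda^2/25$. Since $\mathbb ES=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E|S|=2\,\mathbb E\max(-S,0)\le2\lambda\sqrt{\Pr[S<0]}.$$
Hence $\Pr[S<0]\ge3/100>1/34$. Under either condition, $S<0$ implies $a\cdot Z\le b$. ∎

**Theorem 4.2.** *Let $\Delta=\min\{p,n,W\}$ and $L=\lceil\log(2\Delta+1)\rceil$. There is a deterministic polynomial-time algorithm that either reports correctly that $Ax\le b$ has no 0-1 solution, or returns a 0-1 vector satisfying at least*
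$$\frac{(1-1/L)\,p}{L+\lceil34\ln L\rceil}$$
*of the inequalities. As $\Delta\to\infty$, this number is $(1-o(1))\,p/\log\Delta$.*

*Proof.* **Step 1: finding a fractional point.** We use the standard preprocessing technique of probing [22]. Consider the relaxation with $x\in[0,1]^n$. Whenever it has no point with $x_j=\alpha$, for some variable $x_j$ and some $\alpha\in\{0,1\}$, substitute $x_j=1-\alpha$. This preserves all 0-1 solutions and keeps $b$ integral. If the relaxation is empty at any stage, report infeasibility.

Otherwise, the process ends with a nonempty relaxation in which each remaining variable attains both $0$ and $1$. From now on, we work with the remaining variables. Rows that have become zero are satisfied by every vector. If all rows are zero, we are done.

For each nonzero row, choose a variable whose coefficient has the largest absolute value in that row. Let $H$ be the set of chosen indices, so that $|H|\le\min\{p,n\}$. For each $j\in H$, compute a point of the relaxation with $x_j=0$ and one with $x_j=1$. The average $x^*$ of these $2|H|$ points satisfies $Ax^*\le b$ and
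$$\frac1{2|H|}\le x_j^*\le1-\frac1{2|H|}\qquad(j\in H).\tag{2}$$

**Step 2: binary expansion.** Let $d_j$ be an integer in $\{0,\dots,2^L-1\}$ closest to $(2^L+1)x_j^*-1$. Define $\rho_j$ by
$$(2^L+1)x_j^*=d_j+2\rho_j.$$
Then $\rho_j\in[0,1]$. Moreover, $\rho_j\in[\frac14,\frac34]$ whenever $(2^L+1)x_j^*\in[\frac12,2^L+\frac12]$. Writing the $d_j$ in binary, we obtain 0-1 vectors $y^1,\dots,y^L$ with
$$(2^L+1)x^*=\sum_{l=1}^L2^{l-1}y^l+2\rho .$$

Call a row *missed* if all of $y^1,\dots,y^L$ violate it. For a missed row $i$, integrality gives $a_i\cdot y^l\ge b_i+1$ for all $l$. Therefore
$$(2^L+1)b_i\ge(2^L-1)(b_i+1)+2\,a_i\cdot\rho,$$
and so
$$a_i\cdot\rho\le b_i-\frac{2^L-1}2\le b_i-\Delta.$$
If $\Delta=W$, the row satisfies condition (a) of Lemma 4.1. Otherwise $2^L\ge\Delta\ge|H|$. Then (2) gives $\rho_j\in[\frac14,\frac34]$ for all $j\in H$, and the row satisfies condition (b).

**Step 3: rounding the remainder.** By a theorem of Koller and Megiddo [19], a 4-wise independent distribution on 0-1 vectors with prescribed rational mean and support of polynomial size can be constructed in polynomial time. Construct one with mean $\rho$. By Lemma 4.1, for every collection of missed rows, some vector in its support satisfies at least a fraction $1/34$ of the collection.

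Choose $\lceil34\ln L\rceil$ vectors from the support greedily, each time considering the missed rows not yet satisfied by a chosen vector. At most $p(33/34)^{34\ln L}\le p/L$ rows remain. Every other row is satisfied by one of the chosen vectors or by one of $y^1,\dots,y^L$. The best of these $L+\lceil34\ln L\rceil$ vectors meets the claimed bound. ∎

Continuing the greedy selection gives $O(\log p)$ vectors such that every inequality is satisfied by at least one of them.

### 4.2 Hardness

The reduction has two stages. The first produces inequalities that are almost all violated when the formula is unsatisfiable. When it is satisfiable, the intended solution still violates some of them, but only along a few paths in each of a collection of binary trees. The second stage removes these violations, at a cost inversely proportional to the depth of the trees.

Let $S_L$ be the set of binary strings with lengths $1,\dots,L$. Write $s\preceq t$ if $s$ is a prefix of $t$, and $s\prec t$ if it is a proper prefix.

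**Definition 4.3.** A *test family of depth $L$* consists of a finite set $\mathcal T$ and explicitly listed integer linear forms $G_{\tau,s}(x)$ in binary variables $x$, one for each $\tau\in\mathcal T$ and $s\in S_L$.

- The family is *$(q,K)$-complete* if there are a 0-1 vector $y$ and sets $B_\tau\subseteq\{0,1\}^L$ of size at most $q$ with the following properties. We always have $G_{\tau,s}(y)\ge1-K$, and we have $G_{\tau,s}(y)\ge1$ whenever $s$ is not a prefix of a member of $B_\tau$.
- The family is *$\sigma$-sound* if, for every 0-1 vector $x$ and every $s\in S_L$, at most a fraction $\sigma$ of all $\tau\in\mathcal T$ satisfy $G_{\tau,s}(x)\ge1$.

We begin with the second stage. We give each inequality a new variable that can pay for its violation. This variable also counts against all inequalities above it in the tree. The analysis is a packing argument of the kind used for dyadic Carleson measures.

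**Lemma 4.4.** *Suppose we are given a test family of depth $L$, a positive integer $q$, and a positive multiple $K$ of $2^L$. In polynomial time, one can construct a system of $|\mathcal T|L2^L$ integer linear inequalities in binary variables such that:*

1) *if the family is $(q,K)$-complete, the system is feasible;*
2) *if the family is $\sigma$-sound, every 0-1 vector satisfies at most a fraction $\sigma+\frac{q+1}L+\frac1{L^2}$ of the inequalities;*
3) *every coefficient either is a coefficient of the family or has absolute value at most $(qL+1)K$.*

*Proof.* Introduce a binary variable $z_{\tau,s}$ for each $\tau\in\mathcal T$ and $s\in S_L$. Include $2^{L-|s|}$ copies of the inequality
$$(qL+1)K\,z_{\tau,s}-LK\sum_{t\in S_L:\,s\prec t}2^{|s|-|t|}z_{\tau,t}+G_{\tau,s}(x)\ \ge\ 1.\tag{3}$$
For each $\tau$ and each string length, this gives $2^L$ inequalities. The coefficients are integers because $2^L$ divides $K$, and they satisfy 3).

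For 1), take $x=y$, and set $z_{\tau,s}=1$ exactly when $s$ is a prefix of a member of $B_\tau$. If $z_{\tau,s}=0$, all $z$-variables in (3) vanish and $G_{\tau,s}(y)\ge1$. Suppose that $z_{\tau,s}=1$. At most $q$ strings $t$ of each length have $z_{\tau,t}=1$, so the sum in (3) is at most $q(\frac12+\frac14+\cdots)=q$. The left side is then at least $(qL+1)K-qLK+(1-K)=1$.

For 2), fix any $(x,z)$. The inequalities with $G_{\tau,s}(x)\ge1$ form at most a fraction $\sigma$ of the system. Every other satisfied inequality has a positive $z$-part.

Fix $\tau$, and call $s$ *paid* if the $z$-part of (3) is positive. A paid string satisfies
$$z_{\tau,s}=1\qquad\text{and}\qquad\sum_{t:\,s\prec t}2^{-|t|}z_{\tau,t}<\Bigl(q+\frac1L\Bigr)2^{-|s|}.\tag{4}$$
Let $F$ be the set of paid strings that have no paid proper prefix. No member of $F$ is a prefix of another, so $\sum_{s\in F}2^{-|s|}\le1$. Every paid string $t$ has a prefix in $F$ and satisfies $z_{\tau,t}=1$. By (4),
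$$\sum_{t\text{ paid}}2^{-|t|}\le\sum_{s\in F}\Bigl(1+q+\frac1L\Bigr)2^{-|s|}\le q+1+\frac1L.$$
The string $t$ accounts for a fraction $2^{-|t|}/L$ of the inequalities belonging to $\tau$. This proves 2). ∎

We now construct two test families. The first has nearly logarithmic depth. Its analysis uses a standard argument that decodes short lists of labels, as in [12].

**Lemma 4.5.** *For every fixed $\eta\in(0,1)$, there are a constant $q$ and a polynomial-time reduction with the following properties. Given a 3SAT formula of sufficiently large size $N$, it produces a test family of depth $L=\Theta((\log N)^{1-\eta})$ and a positive multiple $K$ of $2^L$. The family is $(q,K)$-complete if the formula is satisfiable, and $2^{1-L}$-sound otherwise.*

*Proof.* Take the constraints of Theorem 2.5. Let $M$ be their number, and put
$$\delta=2^{-(\log N)^{1-\eta}},\qquad L=\Bigl\lfloor\frac{(\log N)^{1-\eta}}{2q+1}\Bigr\rfloor,\qquad C=|\Gamma|^q .$$
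Write $v\in u$ if the variable $v$ occurs in the constraint $u$. Introduce a binary variable $x_{u,a}$ for every constraint $u$ and every assignment $a$ to its variables that satisfies it.

Let $\mathcal H$ be a pairwise independent family of maps $\Gamma\to\{0,1\}^L$ of polynomial size. Truncated affine maps over a finite field of characteristic 2 form such a family. A test is a pair $\tau=(u,h)$ of a constraint and a map $h\in\mathcal H$. Set
$$G_{\tau,s}(x)=\sum_a x_{u,a}-C\sum_{v\in u}\ \sum_{\substack{(u',a'):\ v\in u',\\ s\preceq h(a'(v))}}x_{u',a'}.$$
Let $K=2^LCqM$.

Suppose that an assignment $\alpha$ satisfies all constraints. Set $y_{u,a}=1$ exactly when $a$ is the restriction of $\alpha$ to $u$, and let $B_\tau=\{h(\alpha(v)):v\in u\}$. The first sum equals $1$. The double sum is at most $qM$, and it vanishes unless $s$ is a prefix of a member of $B_\tau$. Thus the family is $(q,K)$-complete.

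Now suppose that the formula is unsatisfiable, and fix $x$ and $s$. Call $u$ *active* if $x_{u,a}=1$ for some $a$. Define the lists
$$\Lambda_v=\{a'(v): v\in u',\ x_{u',a'}=1\},\qquad \Lambda(u)=\bigcup_{v\in u}\Lambda_v .$$
The first sum in $G_{\tau,s}$ is at most $C$. Hence $G_{\tau,s}(x)\ge1$ requires that $u$ is active and that no $c\in\Lambda(u)$ has $s\preceq h(c)$.

Assign to each variable $v$ an independent uniform element of $\Lambda_v$, or any value if this list is empty. An active constraint with $|\Lambda(u)|\le4^L$ is then satisfied with probability at least $4^{-qL}$. Such constraints therefore form at most a fraction $4^{qL}\delta\le2^{-L}$ of all constraints.

Consider a constraint with $|\Lambda(u)|>4^L$, and choose $h\in\mathcal H$ at random. The number of $c\in\Lambda(u)$ with $s\preceq h(c)$ has mean greater than $2^L$. By pairwise independence, its variance is at most its mean. By Chebyshev's inequality, it is zero with probability at most $2^{-L}$. Adding the two bounds shows that the family is $2^{1-L}$-sound. ∎

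The second family has constant depth, but its coefficients are only slightly larger than $2^L$.

**Lemma 4.6.** *Fix $L\ge2$, and let $K=2^LL^6$. There is a polynomial-time reduction from 3SAT to test families of depth $L$ whose coefficients have absolute value at most $K$. The family is $(1,K)$-complete if the formula is satisfiable, and $(9/L^2)$-sound otherwise.*

*Proof.* Apply Theorem 2.4 with $\delta=1/K$. Introduce binary variables $x_{u,a}$ for $u\in U$ and $a\in\Sigma$. A test $\tau$ consists of a vertex $v\in V$, a sequence of $K$ edges $e_j=(u_j,v)$ with repetitions allowed, and an arbitrary map $h:\Gamma\to\{0,1\}^L$. Since $L$ is fixed, there are polynomially many tests. Set
$$G_{\tau,s}(x)=\sum_{a\in\Sigma}x_{u_1,a}-\sum_{j=1}^K\ \sum_{a:\ s\preceq h(\pi_{e_j}(a))}x_{u_j,a}.$$
All coefficients have absolute value at most $K$.

Suppose that all edges can be satisfied, with labels $\ell_v$ on $V$. Let $y$ be the indicator vector of the corresponding labeling of $U$. Then $G_{\tau,s}(y)$ equals $1-K$ if $s\preceq h(\ell_v)$, and $1$ otherwise. So the family is $(1,K)$-complete with $B_\tau=\{h(\ell_v)\}$.

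Now suppose that the formula is unsatisfiable. Fix $x$ and $s$, and choose a test uniformly at random. Call $a$ *selected* at $u$ if $x_{u,a}=1$, and let $n_j$ be the number of labels selected at $u_j$. For an edge $e=(u,v)$, let $\mu_e$ be the distribution of $\pi_e(a)$ for a uniformly random selected label $a$ at $u$. Put $\mu_e=0$ if no label is selected.

Let $\bar\mu_v$ be the average of $\mu_e$ over the edges at $v$. Give each $u$ a uniformly random selected label, or any label if it has none, and give each $v$ a label maximizing $\bar\mu_v$. The expected fraction of satisfied edges is at least $\mathbb E_v\max_c\bar\mu_v(c)$. Consequently,
$$\mathbb E_v\sum_{c\in\Gamma}\bar\mu_v(c)^2\le\mathbb E_v\max_c\bar\mu_v(c)\le\delta .$$
Define $R=\sum_{c\in\Gamma}\bigl(\sum_{j=1}^K\mu_{e_j}(c)\bigr)^2$. The edges are independent given $v$, so expanding the square gives
$$\mathbb ER\le K+K^2\delta=2K.\tag{5}$$

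Let $J=\{j:n_j\ge n_1\}$ and $\theta=2^LL^4$. In any sequence $n_1,\dots,n_K$, at most $\theta$ indices $i$ satisfy $|\{j:n_j\ge n_i\}|\le\theta$. Since the edges are exchangeable,
$$\Pr[\,|J|\le\theta\,]\le\theta/K=1/L^2.\tag{6}$$

If $n_1=0$, then $G_{\tau,s}(x)\le0$. So fix $v$ and the edges with $n_1>0$ and $|J|>\theta$, leaving only $h$ random. The set $\Gamma_s=\{c:s\preceq h(c)\}$ contains each label independently with probability $\beta=2^{-|s|}\ge2^{-L}$. Put $Q=\sum_{j\in J}\mu_{e_j}(\Gamma_s)$. Then
$$G_{\tau,s}(x)=n_1-\sum_{j=1}^Kn_j\,\mu_{e_j}(\Gamma_s)\le n_1(1-Q).$$
Thus $G_{\tau,s}(x)\ge1$ requires $Q<1$.

For $j\in J$, the measure $\mu_{e_j}$ is a probability distribution. Hence $\mathbb E_hQ=\beta|J|>\beta\theta\ge2$, and $\operatorname{Var}_hQ\le\beta R$. Chebyshev's inequality gives
$$\Pr_h[Q<1]\le\frac{4\operatorname{Var}_hQ}{(\mathbb E_hQ)^2}\le\frac{4R}{\beta\theta^2}.$$
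Together with (5) and (6), this yields
$$\Pr_\tau[G_{\tau,s}(x)\ge1]\le\frac1{L^2}+\frac{8K\,2^L}{\theta^2}=\frac9{L^2}.\qquad∎$$

**Theorem 4.7.** *In each of the following cases, it is NP-hard to distinguish feasible systems of $p$ integer linear inequalities in binary variables from systems in which every 0-1 vector satisfies fewer than $k$ inequalities:*

1) *$k=p/(\log p)^{1-\eta}$, for every fixed $\eta\in(0,1)$;*
2) *$k=(2+o(1))\,p/\log W$, for systems with coefficients of absolute value at most $W$, where $W$ is any sufficiently large constant and $o(1)$ refers to $W\to\infty$;*
3) *$k=Cp/\log p$ for some constant $C$, assuming the sliding scale conjecture.*

*In particular, $\mathrm{Budget}_k$ is NP-hard for binary instances in these cases.*

*Proof.* 1) Apply Lemma 4.5 with $\eta/2$ in place of $\eta$, and then Lemma 4.4. Satisfiable formulas give feasible systems. For unsatisfiable formulas, the satisfiable fraction is at most
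$$2^{1-L}+\frac{q+2}L=O\bigl((\log N)^{-(1-\eta/2)}\bigr).$$
Since $\log p=O(\log N)$, this is less than $(\log p)^{-(1-\eta)}$ for large $N$.

2) Let $L$ be the largest integer with $2^{L+1}L^7\le W$, so that $L=\log W-O(\log\log W)$. Combine Lemmas 4.6 and 4.4 with $q=1$. All coefficients have absolute value at most $(L+1)2^LL^6\le W$. For unsatisfiable formulas, the satisfiable fraction is at most $2/L+10/L^2=(2+o(1))/\log W$.

3) Under the conjecture, Theorem 2.5 holds with $\eta=0$, and the proof of Lemma 4.5 applies unchanged. This gives $L=\Theta(\log N)$. The fraction in 1) becomes $O(1/\log N)=O(1/\log p)$. ∎

## 5 Hardness of Approximation Sets for Classical Problems

A quasi-$k$-exact set must represent every solution, including those that satisfy only most of a given list of bounds. We can therefore omit the second stage of the reduction, which was the source of the term $1/L$.

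**Theorem 5.1.** *For every fixed $\eta\in(0,1)$, it is NP-hard to compute a quasi-$k$-exact set of a binary instance with $k\ge p/2^{(\log p)^{1-\eta}}$.*

*Proof.* Apply Lemma 4.5 with $\eta/2$ in place of $\eta$. Use the objectives $-G_{\tau,s}$ for all $\tau\in\mathcal T$ and all strings $s$ of length exactly $L$. We have $\log p=O(\log N)$ and $L=\Theta((\log N)^{1-\eta/2})$. Hence $k>(q+2)2^{-L}p$ for large $N$.

If the formula is satisfiable, some vector $y$ has $G_{\tau,s}(y)\ge1$ for all but at most $q2^{-L}p$ of these pairs $(\tau,s)$. A quasi-$k$-exact set contains a vector $x$ with $G_{\tau,s}(x)\ge G_{\tau,s}(y)$ for at least $k$ pairs. This vector has $G_{\tau,s}(x)\ge1$ for more than $2^{1-L}p$ pairs. If the formula is unsatisfiable, soundness excludes such a vector. Inspecting the members of the set therefore decides satisfiability. ∎

**Corollary 5.2.** *Fix $\varepsilon>0$ and $\eta\in(0,1)$, and let $p$ be part of the input. Computing a quasi-$k$-exact $(1+\varepsilon)$-approximation set with $k\ge p/2^{(\log p)^{1-\eta}}$ is NP-hard for the multiobjective shortest path, spanning tree, bipartite perfect matching and minimum $s$-$t$-cut problems, with parallel edges allowed. This holds even on $\varepsilon$-narrow instances with positive costs, which have such sets of size $O(p\log p)$ for $k=\lceil p/2\rceil$.*

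*Proof.* Take a binary instance from Theorem 5.1. Give the value $a$ of the variable $x_j$ the cost vector $(c_{ij}(a))_{i=1}^p$, where $c_{ij}=0$ for $j\notin J_i$. Add the same large integer to all entries of all these vectors. This shifts every objective by a constant. An integer of polynomial encoding length makes all costs positive and the instance $\varepsilon$-narrow.

Represent the two values of each variable by two edges carrying these cost vectors, as follows.

- For paths and spanning trees, use a chain of $n$ pairs of parallel edges.
- For perfect matchings, use $n$ disjoint 4-cycles. In each cycle, two adjacent edges carry the cost vectors, and the other two edges cost $1$ in every objective.
- For cuts, use $n$ internally disjoint $s$-$t$-paths of length two.

In each case, the feasible solutions correspond bijectively to $\{0,1\}^n$. The objective values agree with those of the shifted instance, apart from an added $n$ for matchings. The instances are thus $\varepsilon$-narrow, and the claim follows from Theorem 5.1. ∎

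On these instances, any single solution is a $(1+\varepsilon)$-approximation set, and an optimum of the first objective is a one-exact one. The hardness comes entirely from requiring exactness in many objectives.

## 6 Conclusion

When the number of objectives is part of the input, less exactness can be computed than is guaranteed to exist, unless P = NP. For $r$-local product instances with fixed $r$, the computable fraction is exactly $1/(r+1)$ for sets and exactly $1/r$ for prescribed bounds. For linear objectives on $\{0,1\}^n$, meeting prescribed bounds costs an essentially logarithmic factor. For sets, the loss exceeds every polylogarithmic factor.

These results do not address a constant number of objectives, which is the setting of the characterization question in [4]. Three quantitative questions also remain. The first is whether the loss in Theorem 4.2 can be shown to be $\Omega(\log p)$ assuming only P ≠ NP. The second is the best constant in front of $1/\log W$, which lies between 1 and 2. The third is the threshold for quasi-$k$-exact sets on instances that are both binary and $r$-local, since Theorem 3.3 uses large sets $D_j$.
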